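\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,microtype,cite}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sM}{sM_{\langle 3\rangle}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\PGL}{PGL}

\title{The rank 18 Waring decomposition of $sM_{\langle 3\rangle}$ and its 432
symmetries from collinearity in $\FF_3^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
  Conner wrote the symmetrized $3\times 3$ matrix multiplication tensor as a sum
  of 18 cubes and showed that this decomposition has 432 symmetries, counted
  modulo scalars. I give a short proof of both results, with one misprinted
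  coefficient corrected. In a basis indexed by the affine plane $\FF_3^2$, the
  tensor records which triples of points are collinear. The decomposition lists
  the two ways in which a triple can be collinear, and its symmetries are the
  affine transformations of the plane.
\end{abstract}

The exponent $\omega$ of matrix multiplication is the infimum of those $\tau$
for which $n\times n$ matrices can be multiplied with $O(n^\tau)$ arithmetic
operations. It has been studied since Strassen proved it to be less than 3
\cite{str69}. Chiantini, Hauenstein, Ikenmeyer, Landsberg and Ottaviani showed
that $\omega$ is also the exponent of growth of the Waring rank of
$sM_{\langle n\rangle}$, that is, of the number of cubes of linear forms needed
to express the polynomial $\tr(A^3)$ \cite{poly17}. For $n=3$ they found a
numerical expression with 18 cubes.

Conner made this decomposition exact and determined its symmetry group
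\cite{con17}. His note leaves the identity to direct verification. It obtains
the group by giving five generators whose action is to be checked, computing the
combinatorial automorphisms of the Hesse configuration, and excluding half of
them by a calculation with projective frames. I know of no other proof. Here
both results are derived from one formula for the product of two matrices, with
no generators and no projective geometry.

Let $V=\CC^3$, and identify the space of $3\times3$ matrices with its dual by
the pairing $\tr(AB)$. Thus $\sM$ and the cube $m^{(3)}$ of a matrix $m$ are the
symmetric trilinear forms
\begin{align*}
  \sM(A,B,C)&=\tfrac12\bigl(\tr(ABC)+\tr(ACB)\bigr),\\
  m^{(3)}(A,B,C)&=\tr(mA)\tr(mB)\tr(mC).
\end{align*}
Put $\zeta=e^{2\pi i/3}$ and $a=-2^{1/3}$. Conner's matrices
$m_1,\ldots,m_{18}$ come in two blocks of nine:
\begin{gather*}
\mat{1&-1&0\\-1&1&0\\0&0&0}\quad
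\mat{0&0&0\\0&1&-\zeta\\0&-\zeta^2&1}\quad
\mat{1&0&-\zeta\\0&0&0\\-\zeta^2&0&1}\\
\mat{0&0&0\\0&1&-\zeta^2\\0&-\zeta&1}\quad
\mat{1&0&-1\\0&0&0\\-1&0&1}\quad
\mat{1&-\zeta&0\\-\zeta^2&1&0\\0&0&0}\\
\mat{1&0&-\zeta^2\\0&0&0\\-\zeta&0&1}\quad
\mat{1&-\zeta^2&0\\-\zeta&1&0\\0&0&0}\quad
\mat{0&0&0\\0&1&-1\\0&-1&1}
\end{gather*}
\begin{gather*}
\mat{a&0&0\\0&a&0\\0&0&a}\quad
\mat{0&1&0\\0&0&\zeta\\\zeta^2&0&0}\quad
\mat{0&0&1\\\zeta^2&0&0\\0&\zeta&0}\\
\mat{0&1&0\\0&0&\zeta^2\\\zeta&0&0}\quad
\mat{0&0&1\\1&0&0\\0&1&0}\quad
\mat{1&0&0\\0&\zeta&0\\0&0&\zeta^2}\\
\mat{0&0&1\\\zeta&0&0\\0&\zeta^2&0}\quad
\mat{1&0&0\\0&\zeta^2&0\\0&0&\zeta}\quad
\mat{0&1&0\\0&0&1\\1&0&0}
\end{gather*}

\begin{theorem}[Conner]\label{dec}
  With $a=-2^{1/3}$, we have $6\,\sM=\sum_{i=1}^{18}m_i^{(3)}$.
\end{theorem}

The value printed in \cite{con17} is $a=-2^{-1/3}$. This is a misprint:
evaluating the identity at $(I,I,I)$ gives $18=9\cdot2^3+(3a)^3$, which forces
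$a^3=-2$.

The stabilizer of $\sM$ in $\GL(V^\ast\otimes V)$ is generated by conjugations,
transposition, and multiplication by $\zeta$ \cite[Theorem 2.9]{gip17}. The last
of these acts trivially on all cubics. We discard it and work, as Conner does,
in the group $\PGL(V)\rtimes\ZZ_2$ of maps $A\mapsto hAh^{-1}$ and
$A\mapsto hA^{T}h^{-1}$. By the Skolem--Noether theorem, these are exactly the
automorphisms and the anti-automorphisms of the matrix algebra over $\CC$. Let
$\Gamma_S$ be the subgroup preserving the set
$S=\{m_1^{(3)},\ldots,m_{18}^{(3)}\}$. Equivalently, $\Gamma_S$ consists of the
maps in this group which permute the $m_i$ up to powers of $\zeta$.

\begin{theorem}[Conner]\label{sym}
  The group $\Gamma_S$ is isomorphic to the affine group of $\FF_3^2$, and has
  order 432. More precisely,
  $\Gamma_S\cong(\ZZ_3^2\rtimes\SL(2,\FF_3))\rtimes\ZZ_2$, where the first
  factor is $\Gamma_S\cap\PGL(V)$ and the second is generated by transposition.
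\end{theorem}

Both proofs use the following description of the two blocks. Index the standard
basis $e_1,e_2,e_3$ of $V$ by $\FF_3$. For $p=(r,s)\in\FF_3^2$, define matrices
$J_p$ and $D_p=J_pJ_0$ by
\[
  J_p\,e_x=\zeta^{s(r-x)}e_{2r-x},\qquad D_p\,e_x=\zeta^{s(r+x)}e_{2r+x}.
\]
So $J_p$ fixes $e_r$ and exchanges the other two basis vectors with factors
$\zeta^{\pm s}$, and $D_p$ is $J_p$ with its first two columns exchanged. Number
the rows and columns of each block $0,1,2$, and attach to position $(i,j)$ the
point $p=(i+j,\,j-i)$. The matrix in that position of the first block is
$I-J_p$. In the second block it is $aI$ if $p=0$, and otherwise it is $D_p$
divided by the power of $\zeta$ in its first row. Hence $S$ consists of the
cubes of
\[
  I-J_p\quad(p\in\FF_3^2),\qquad D_u\quad(0\ne u\in\FF_3^2),\qquad aI.
\]

For $p=(r,s)$ and $q=(r',s')$ write $[p,q]=rs'-sr'$, and set
\[
  \Delta(p,q,t)=[q-p,\,t-p]=[p,q]+[t,\,p-q].
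\]
This determinant is alternating in $p,q,t$, and it vanishes exactly when the
three points are collinear, repetitions allowed.

\begin{lemma}
  For all $p,q,t,u\in\FF_3^2$,
  \begin{gather}
    J_pJ_q=\zeta^{[p,q]}D_{p-q},\label{prod}\\
    \tr(J_pJ_q)=3\delta_{pq},\qquad
    \tr(D_uJ_t)=\zeta^{[t,u]},\qquad
    \tr(J_pJ_qJ_t)=\zeta^{\Delta(p,q,t)}.\label{traces}
  \end{gather}
  In particular, the nine $J_p$ are a basis of the space of matrices.
\end{lemma}

\begin{proof}
  The product $J_pJ_q$ sends $e_x$ to $e_{2(r-r')+x}$ times $\zeta$ to the power
  \[
    s'(r'-x)+s(r-2r'+x)=[p,q]+(s-s')(r-r'+x),
  \]
  which is \eqref{prod}. From the definitions, $\tr J_p=1$ and
  $\tr D_u=3\delta_{u0}$, so the first trace formula follows. By \eqref{prod} we
  have $J_t^2=I$ and $D_u=\zeta^{[t,u]}J_{t+u}J_t$. Thus
  $D_uJ_t=\zeta^{[t,u]}J_{t+u}$, which gives the second formula. The third
  follows from \eqref{prod} and the second with $u=p-q$.
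\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
  We evaluate both sides on a triple $(J_p,J_q,J_t)$ of basis elements, using
  \eqref{traces}. Write $\mathbf 1(\cdot)$ for the indicator of a condition. The
  left side is
  \begin{equation}\label{col}
    3\bigl(\zeta^{\Delta(p,q,t)}+\zeta^{-\Delta(p,q,t)}\bigr)
    =9\cdot\mathbf 1(p,q,t\text{ are collinear})-3.
  \end{equation}
  On the right side, the first block contributes
  \begin{align*}
    \sum_{w\in\FF_3^2}(1-3\delta_{wp})(1-3\delta_{wq})(1-3\delta_{wt})
    &=9(\delta_{pq}+\delta_{qt}+\delta_{tp})-27\,\delta_{pq}\delta_{qt}\\
    &=9\cdot\mathbf 1(\text{exactly two of }p,q,t\text{ are equal}),
  \end{align*}
  and the second contributes
  \[
    a^3+\sum_{u\ne0}\zeta^{[p+q+t,\,u]}=9\cdot\mathbf 1(p+q+t=0)-3.
  \]
  The line through distinct points $p,q$ of $\FF_3^2$ is $\{p,q,-p-q\}$. So
  three points are collinear if and only if exactly two of them are equal or
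  their sum is zero, and these two cases exclude each other. The contributions
  therefore add up to \eqref{col}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
  For a permutation $g$ of $\FF_3^2$, let $\gamma_g$ be the linear map
  $J_p\mapsto J_{g(p)}$. The assignment $g\mapsto\gamma_g$ is an injective
  homomorphism. We show that $\Gamma_S$ is the image of the affine group.

  Let $g$ be affine with linear part $L$, and put $\gamma=\gamma_g$. Then $g$
  multiplies $\Delta$ by $\epsilon=\det L=\pm1$. By \eqref{traces}, $\gamma$
  preserves the nondegenerate pairing $\tr(AB)$, and
  $\tr(\gamma(A)\gamma(B)\gamma(C))$ equals $\tr(ABC)$ if $\epsilon=1$ and
  $\tr(BAC)$ if $\epsilon=-1$. Hence $\gamma(A)\gamma(B)$ equals $\gamma(AB)$ in
  the first case and $\gamma(BA)$ in the second, so $\gamma$ is an automorphism
  or an anti-automorphism respectively. In particular it fixes $aI$ and permutes
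  the $I-J_p$. It sends $D_u=J_uJ_0$ to $J_{g(u)}J_{g(0)}$ or
  $J_{g(0)}J_{g(u)}$ respectively, which by \eqref{prod} is $D_{\epsilon Lu}$ up
  to a power of $\zeta$. Thus $\gamma\in\Gamma_S$.

  Conversely, let $\gamma\in\Gamma_S$. It fixes $I$ and preserves traces. The
  matrices of the first block have trace $2$ and the others have trace $0$ or
  $3a$, so $\gamma$ permutes the first block, with no factors of $\zeta$. Hence
  $\gamma=\gamma_g$ for some permutation $g$. Since $\gamma$ preserves $\sM$,
  formula \eqref{col} shows that $g$ preserves collinearity. Then so does
  $f=g-g(0)$, which means that $f(-p-q)=-f(p)-f(q)$ for all $p,q$. Taking $q=0$
  gives $f(-p)=-f(p)$. So $f$ is additive and $g$ is affine.

  The affine group has order $9\cdot48=432$. We have seen that $\gamma_g$ lies
  in $\PGL(V)$ exactly when $\det L=1$, that is, when
  $g\in\ZZ_3^2\rtimes\SL(2,\FF_3)$. Finally, $J_{(r,s)}^T=J_{(r,-s)}$, so
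  transposition corresponds to an involution of determinant $-1$ and generates a
  complement.
\end{proof}

The proof also gives the action on the summands described in \cite{con17}, since
the position $(i,j)$ and the point $p$ differ by a linear change of coordinates.
An element of $\ZZ_3^2\rtimes\SL(2,\FF_3)$ moves the positions of the first block
affinely, and those of the second block by its linear part. Complex conjugation
replaces $s$ by $-s$ in both $J_{(r,s)}$ and $D_{(r,s)}$, so it exchanges the
positions $(i,j)$ and $(j,i)$ in each block. The antilinear involution
$A\mapsto\bar A^T$ fixes every $J_p$ and therefore commutes with $\Gamma_S$.
Adjoining complex conjugation thus gives the group $\Gamma_S\times\ZZ_2$ of order
864.

The matrices used above are well known in quantum information theory. The $D_u$
are the Weyl--Heisenberg operators and the $J_p$ are Wootters' phase point
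operators; the expression for their triple products by the area of a triangle is
his \cite{woo87}. The projections $\frac12(I-J_p)$ form the Hesse SIC, as noted
in \cite{zhu15}. Its unitary symmetry group is known to be the Clifford group,
and triple products are an established tool for studying such groups
\cite{zhu10,zhu15}. As a subgroup of $\PGL(V)$, this is Jordan's Hessian group of
order 216 \cite{ad09}. Closest to the present argument, Tabia and Appleby
expressed $\tr(A^3)$ for density matrices $A$ through the lines of $\FF_3^2$
\cite{ta13}, which amounts to \eqref{col} in different coordinates. What this
note adds is the observation that Conner's two blocks account for the two kinds
of collinear triple, and the resulting proofs of his theorems.

\begin{thebibliography}{9}

\bibitem{str69}
V.~Strassen, \emph{Gaussian elimination is not optimal}, Numer. Math.
\textbf{13} (1969), 354--356.

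\bibitem{poly17}
L.~Chiantini, J.~D. Hauenstein, C.~Ikenmeyer, J.~M. Landsberg, and
G.~Ottaviani, \emph{Polynomials and the exponent of matrix multiplication},
Bull. London Math. Soc. \textbf{50} (2018), 369--389.

\bibitem{con17}
A.~Conner, \emph{A rank 18 Waring decomposition of $sM_{\langle 3\rangle}$ with
432 symmetries}, arXiv:1711.05796 (2017).

\bibitem{gip17}
F.~Gesmundo, C.~Ikenmeyer, and G.~Panova, \emph{Geometric complexity theory and
matrix powering}, Differential Geom. Appl. \textbf{55} (2017), 106--127.
Numbering as in arXiv:1611.00827.

\bibitem{woo87}
W.~K. Wootters, \emph{A Wigner-function formulation of finite-state quantum
mechanics}, Ann. Physics \textbf{176} (1987), 1--21.

\bibitem{zhu15}
H.~Zhu, \emph{Super-symmetric informationally complete measurements}, Ann.
Physics \textbf{362} (2015), 311--326. arXiv:1412.1099.

\bibitem{zhu10}
H.~Zhu, \emph{SIC POVMs and Clifford groups in prime dimensions}, J. Phys. A
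\textbf{43} (2010), 305305.

\bibitem{ad09}
M.~Artebani and I.~Dolgachev, \emph{The Hesse pencil of plane cubic curves},
Enseign. Math. \textbf{55} (2009), 235--273.

\bibitem{ta13}
G.~N.~M. Tabia and D.~M. Appleby, \emph{Exploring the geometry of qutrit state
space using symmetric informationally complete probabilities}, Phys. Rev. A
\textbf{88} (2013), 012131. arXiv:1304.8075.

\end{thebibliography}

\end{document}
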